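# Limits of robust dynamic self-triggered control using Lyapunov function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) selects each sampling interval from the current sample and an internal variable. The mechanisms of Hertneck and Allgöwer read the state only through a Lyapunov function. They ensure input-to-state stability (ISS), and their guaranteed interval is given by a hybrid Lyapunov bound. This article studies how far that guarantee can be improved. First, in every dimension $n\ge2$, we construct analytic systems on which ISS leaves arbitrarily little room to improve the average interval under worst-case disturbances. This holds for all deterministic mechanisms with a positive minimum interval that read the current state through fewer than $n$ continuous functions, whatever their memory. On the same systems, a discontinuous static rule achieves ISS with intervals that are longer by any factor prescribed in advance. Second, for linear systems, the values of a quadratic Lyapunov function lose nothing. Every average dwell-time specification with bounded intervals that permits nominal stabilization with full state knowledge is met, with ISS and under all disturbances, by a model-based mechanism that sees only these values. For analytic systems that satisfy the hybrid Lyapunov assumption with an analytic Lyapunov function, ISS holds and the specification is met for sufficiently small disturbances. For smooth systems this fails. A planar linear example shows that the improvement can be unbounded.

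## I. Introduction

When a feedback loop is closed over a shared network, every sample has a cost. Self-triggered control (STC) lowers this cost by computing, at each sampling instant, how long the loop may wait for the next one [2], [3]. A static mechanism bases this decision on the current sample alone. Following the dynamic event-triggers of Girard [4], Hertneck and Allgöwer [1], [5] introduced dynamic STC, in which the decision also depends on an internal variable.

The three mechanisms of [1] compare a Lyapunov function $V$ with a finite impulse response (FIR) filter of its past values, an infinite impulse response (IIR) filter, or a reference function. If the comparison is unfavorable, they use a fall-back interval derived from the hybrid Lyapunov bound of [6]. They ensure input-to-state stability (ISS) without a disturbance bound and save many samples in simulations. However, the only interval that they are proved to guarantee is the fall-back interval.

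These mechanisms share an unusual feature: they discard everything about the state except the number $V(x)$. Work on optimal sampling uses much more. For undisturbed linear systems, Gleizer, Madnani and Mazo [7] compute full-state strategies with a nearly maximal average interval, among those that respect the deadlines of a given event-trigger. The full state is also used in related results on switched linear systems, both when the switching is controlled [8] and when it is arbitrary, in which case memory does not help stabilization [9]. It is thus natural to ask what is lost by compressing the state, and whether memory can make up for it.

The contributions of this article are as follows.

(1) We prove a lower bound on the sampling rate of all deterministic mechanisms with a positive minimum interval that read the current state through at most $n-1$ continuous functions, where $n\ge2$ is the state dimension. They may know the model and all past states. On suitable analytic systems, none of them combines ISS with a worst-case average interval above the hybrid Lyapunov bound, up to an arbitrarily small tolerance. A discontinuous static mechanism exceeds this bound by any prescribed factor (Theorem 1).

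(2) For linear systems and quadratic $V$, we show that mechanisms which know the model and see only $V$ can meet every average dwell-time specification with bounded intervals that any stabilizing sampling scheme can meet. They do so with ISS and under all disturbances (Theorem 3). For analytic systems and analytic $V$ that satisfy the assumption of [1], ISS still holds, and the specification is met for sufficiently small disturbances (Theorem 2). Analyticity cannot be weakened to smoothness (Proposition 2).

(3) We give a planar linear system on which mechanisms that see only $V$ guarantee any desired average interval. The ISS mechanisms of [1], all static ISS mechanisms and all time-triggered ISS schedules guarantee less than $2$ (Proposition 3).

Topological obstructions to continuous feedback go back to Brockett [10]. The one in (1) concerns the sampling rate and comes from the Borsuk–Ulam theorem. The construction in (2) builds on universal inputs [11], [12], on Sontag's idea of regulating by first identifying the state [13], and on the dimension count in [14]. We are not aware of an earlier lower bound that separates continuous from discontinuous STC, or of an optimality result for mechanisms that see only $V$.

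Section II states the problem. Section III contains the lower bound and Section IV the optimal mechanisms. The example follows in Section V, and conclusions in Section VI. All proofs are in the Appendix.

*Notation and definitions.* We write $|\cdot|$ for the Euclidean norm, $\|w\|_\infty$ for the essential supremum of $|w|$, and $r_+=\max\{r,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Analytic means real-analytic, and smooth means $C^\infty$. A *word* is a finite, possibly empty, sequence of nonnegative numbers, and $\sigma\sigma'$ denotes $\sigma$ followed by $\sigma'$.

## II. Setup

This section recalls the model of [1] and defines the classes of mechanisms to be compared.

### A. System model for dynamic STC

The plant and the feedback law are fixed. With sampling instants $0=t_0<t_1<\dots$, the closed loop is

$$\dot x=f(x,\hat x,w),\qquad \hat x(t)=x_j:=x(t_j)\quad\text{for }t\in[t_j,t_{j+1}),\tag{1}$$

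where $x\in\mathbb R^n$, $f$ is locally Lipschitz, and $w$ is a bounded measurable disturbance. Every system (1) occurs in the model of [1], with the static controller $u=x$. A solution is *nominal* if $w=0$. We set $e=\hat x-x$ and $\tau_j=t_{j+1}-t_j$.

A *mechanism* is a deterministic rule

$$\tau_j=\Gamma(x_j,\eta_j),\qquad \eta_{j+1}=S(\eta_j,x_j),$$

with $\Gamma\ge t_{\min}$ for some $t_{\min}>0$. The variable $\eta$ may range over any set. Its initial value is a prescribed, possibly constant, function of $V(x_0)$, where $V$ is the Lyapunov function under consideration.

The following is Assumption 1 of [1] for the parameter set that defines the fall-back interval.

**Assumption 1.** There are locally Lipschitz $V,W:\mathbb R^n\to\mathbb R_{\ge0}$, each bounded above and below by $\mathcal K_\infty$ functions of the norm, a continuous $H\ge0$, constants $L,\gamma,\epsilon>0$ and $\alpha_w\in\mathcal K_\infty$ such that, with $f=f(x,x+e,w)$,

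$$\begin{aligned}\langle\nabla W(e),-f\rangle&\le LW(e)+H(x,e,w),\\ \langle\nabla V(x),f\rangle&\le-\epsilon V(x)-H^2(x,e,w)+\gamma^2W^2(e)+\alpha_w(|w|).\end{aligned}$$

The first inequality holds for all $x,w$ and almost all $e$, and the second for all $e,w$ and almost all $x$.

In integral form, the hybrid Lyapunov bound is

$$T_{\rm H}:=T_{\max}\big(\gamma,L+\tfrac\epsilon2\big)=\int_0^\infty\frac{d\phi}{\gamma\phi^2+(2L+\epsilon)\phi+\gamma}.\tag{2}$$

A *fall-back interval* is any $\tau_{\rm fb}\in(0,T_{\rm H})$. By [1, Proposition 1], if $0\le s\le\tau_j\le\tau_{\rm fb}$, then

$$V(x(t_j+s))\le e^{-\epsilon s}V(x_j)+(1-e^{-\epsilon s})\,\alpha_w(\|w\|_\infty)/\epsilon.\tag{3}$$

For longer intervals, consider $U=V+\gamma W^2$. Since $2\gamma WH\le H^2+\gamma^2W^2$, Assumption 1 gives $\dot U\le2(L+\gamma)U+\alpha_w(|w|)$ between samples. Solutions therefore have no finite escape time, and for each $\bar\tau$ there is $G\ge1$ such that

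$$V(x(t_j+s))\le G\big(V(x_j)+\alpha_w(\|w\|_\infty)\big)\qquad\text{if }0\le s\le\tau_j\le\bar\tau.\tag{4}$$

### B. Definitions and problem statement

**Definition 1.** A mechanism is *ISS* if there are $\beta\in\mathcal{KL}$ and $\psi\in\mathcal K_\infty$ such that all solutions satisfy $|x(t)|\le\beta(|x_0|,t)+\psi(\|w\|_\infty)$. Its *guaranteed average interval* is

$$\underline h=\inf_{x_0,\,w}\ \liminf_{j\to\infty}\ t_j/j .$$

Definition 5 of [1] also bounds $e$ and $\eta$. We only consider $x$, so our lower bounds apply to that notion as well. The quantity $\underline h$ extends the smallest average inter-sample time of [7] to perturbed systems.

**Definition 2.** A mechanism is

- *static* if $\Gamma$ does not depend on $\eta$;
- *$V$-based* if $\Gamma$ and $S$ depend on $x$ only through $V(x)$;
- *compressed* if for each $\eta$ there is a continuous $Y_\eta:\mathbb R^n\setminus\{0\}\to\mathbb R^{n-1}$ such that $\Gamma(x,\eta)$ depends on $x\ne0$ only through $Y_\eta(x)$.

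For a compressed mechanism, neither $S$ nor the dependence of $\Gamma$ on $Y_\eta(x)$ is restricted. For $n\ge2$, this class contains all $V$-based mechanisms, and hence all specific mechanisms of [1]. It contains every mechanism for which $\Gamma$ is continuous in $x$, or is obtained by rounding such a function. It also contains the general framework [1, Algorithm 2] for every $S$ and every comparison function $C(x,\eta)$ that is continuous in $x$, because that algorithm uses only the ratio $C/V$.

Our goal is to compare the sampling intervals that these classes can guarantee together with ISS.

## III. A lower bound for compressed mechanisms

We now show that, under Assumption 1 alone, no compressed mechanism can improve on the guarantee $T_{\rm H}$, even on systems that tolerate far longer intervals.

**Theorem 1.** *Let $n\ge2$, $\rho\in(0,1)$ and $T>0$. There is an analytic $f_0:\mathbb R^{2n}\to\mathbb R^n$ such that (1) with $f=f_0(x,\hat x)+w$ has the following properties.*

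*(a) Assumption 1 holds with $V$ a multiple of $|x|^2$, $W=|e|$ and $T_{\rm H}>\rho\pi/2$.*

*(b) There is a static ISS mechanism that uses at most $3^n$ different intervals, all at least $T$.*

*(c) There are $a,k_w>0$ such that, for every compressed mechanism and every $x_0$, some disturbance with $\|w\|_\infty\le k_w(1+1/t_{\min})$ yields*

$$|x_j|\ge\exp\Big(a^2\big(t_j-t_1-(j-1)\tfrac\pi2\big)\Big)\qquad\text{for all }j\ge1.\tag{5}$$

*In particular, every compressed ISS mechanism has $\underline h\le\pi/2<T_{\rm H}/\rho$.*

*Proof.* See Appendix A-1. ∎

The idea is as follows. The system has finitely many long intervals $T_l$, and $T_l$ contracts the state if the last sample lies in a certain region. The regions cover the state space, which gives (b). However, no long interval is useful for two states that differ by $\pi$ in some coordinate. By the Borsuk–Ulam theorem, a compressed mechanism treats two such states alike on every cube of side $\pi$. A bounded disturbance steers the system to the one for which the chosen interval is wrong.

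**Remark 1.** Both thresholds in the theorem are sharp. Periodic sampling is compressed and achieves every interval below $T_{\rm H}$, and with $n$ continuous functions one can read the whole state.

**Remark 2.** The conclusion drawn from (5) needs only bounded solutions. It therefore also applies when a disturbance bound of at least $k_w(1+1/t_{\min})$ is known, as in [1, Section V]. Replacing $f_0(x,\hat x)$ by $rf_0(x/r,\hat x/r)$ preserves (a) and (b) and multiplies $k_w$ and the right-hand side of (5) by $r$. Thus $k_w$ can be made arbitrarily small.

**Remark 3.** The theorem concerns a system built for this purpose and its worst disturbance. It does not contradict the savings observed in [1]. It shows that they cannot be turned into a guarantee without further assumptions.

## IV. Optimal mechanisms based on Lyapunov function values

In this section, we show that the obstruction disappears for linear systems, and for analytic systems under small disturbances. We first fix a benchmark, then explain what the values of $V$ reveal, and finally state the mechanism.

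### A. Traffic specifications

For $0<\underline\tau\le h<\bar\tau$ and $b\ge0$, let $\mathcal T$ be the set of interval sequences with

$$\tau_j\in[\underline\tau,\bar\tau],\qquad t_k-t_j\ge h(k-j)-b\qquad\text{for all }k\ge j\ge0.$$

This is an average dwell-time condition [15]. For $b=0$, it requires every interval to be at least $h$.

**Definition 3.** The specification $\mathcal T$ is *feasible* if there is $\alpha\in\mathcal K_\infty$ such that, for every $x_0$, some sequence in $\mathcal T$ gives a nominal solution with $V(x_j)\le\alpha(V(x_0))$ for all $j$ and $V(x_j)\to0$.

The sequence may be chosen offline with exact knowledge of $x_0$. Feasibility is therefore necessary for any scheme, self-triggered or event-triggered, to achieve uniform global asymptotic stability while respecting $\mathcal T$.

### B. Using sampling intervals to probe the state

Let $F_\sigma x$ be the nominal state reached from $x$ with the intervals of the word $\sigma$. For a *probing word* $\sigma_p$ of length $N$, let $P(x)\in\mathbb R^{N+1}$ collect $V(x)$ and the nominal values of $V$ after each of its intervals.

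The vector $P(x)$ need not determine $x$. For instance, a linear system with quadratic $V$ has $P(-x)=P(x)$. But $V$ is also the quantity to be decreased, so it suffices to predict its future values.

**Proposition 1.** *Let $f(\cdot,\cdot,0)$ and $V$ be analytic, and let nominal solutions exist on sampling intervals of any length. Let $I\subset(0,\infty)$ be an open interval and $N\ge2n(2n+1)$. Then, for almost every $\sigma_p\in I^N$ and all $x,x'$,*

$$P(x)=P(x')\ \Longrightarrow\ V(F_{\sigma_p\sigma}x)=V(F_{\sigma_p\sigma}x')\ \text{ for all words }\sigma.\tag{6}$$

*Proof.* See Appendix A-2. ∎

No observability or invertibility assumption is needed.

### C. The mechanism and its guarantees

Given a feasible $\mathcal T$, set

$$I=\Big(\frac{h+\bar\tau}2,\bar\tau\Big),\qquad N=\max\Big\{2n(2n+1),\Big\lceil\frac{2b}{\bar\tau-h}\Big\rceil\Big\},\qquad \alpha_1(v)=2\alpha(2G^Nv),$$

and fix $\sigma_p\in I^N$ satisfying (6). The probing intervals exceed $h$ and sum to at least $Nh+b$, so they compensate for any earlier burst of samples.

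The mechanism repeats Algorithm 1. It uses a look-up table $v\mapsto\sigma(v)$ that is constructed from the model in Appendix A-3. Its dynamic variable consists of $v_0,\dots,v_N$, the current line and a counter.

> **Algorithm 1: One cycle of the $V$-based mechanism**
>
> 1. Set $v_0\leftarrow V(x)$.
> 2. Apply the intervals of $\sigma_p$ and record the resulting values $v_1,\dots,v_N$ of $V$.
> 3. Apply the intervals of $\sigma(v_0,\dots,v_N)$ in order, as long as the latest sample satisfies $V<\alpha_1(v_0)$.
> 4. If $v_0>1$, apply $\tau_{\rm fb}$ as long as the latest sample satisfies $V>v_0/2$.

**Theorem 2.** *Let Assumption 1 hold, and let $f(\cdot,\cdot,0)$ and $V$ be analytic. Then $\mathcal T$ is feasible if and only if there is a $V$-based ISS mechanism with $\eta\in\mathbb R^{N+3}$ that has the following property. For every $R>0$ there is $\bar w>0$ such that the interval sequence belongs to $\mathcal T$ whenever $V(x_0)\le R$ and $\|w\|_\infty\le\bar w$.*

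*Proof.* See Appendix A-3. ∎

By Theorem 1, the restriction to small disturbances cannot be removed for analytic systems. For linear systems it can.

**Theorem 3.** *Let $f=Ax+B\hat x+Ew$, and let $V$ be any positive definite quadratic form. Then $\mathcal T$ is feasible if and only if there is a $V$-based mechanism with $\eta\in\mathbb R^{N+3}$ whose interval sequence belongs to $\mathcal T$ for all $x_0$ and $w$, and for which*

$$|x(t)|\le k\,e^{-\lambda t}|x_0|+k\|w\|_\infty$$

*holds with constants $k,\lambda>0$.*

*Proof.* See Appendix A-4. ∎

**Remark 4.** These are existence results. The table requires the exact model, and we bound neither its size nor the resulting ISS gain. The mechanisms of [1] need only the data of Assumption 1.

Theorem 2 fails for smooth systems, even without disturbances.

**Proposition 2.** *For all $\rho\in(0,1)$ and $T>0$, there is a smooth planar system with properties (a) and (b) of Theorem 1 for which the following holds. If all nominal solutions under a $V$-based mechanism satisfy $t_j\ge hj-b$ for all $j$, with fixed $h>\pi/2$ and $b\ge0$, then one of them is unbounded.*

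*Proof.* See Appendix A-5. ∎

## V. Example

To see how much Theorem 3 can gain, consider

$$\dot x=\begin{bmatrix}1&0\\0&-1\end{bmatrix}x+\begin{bmatrix}-2&1\\-1&0\end{bmatrix}\hat x+w.\tag{7}$$

The sum $A_c$ of the two matrices satisfies $\langle x,A_cx\rangle=-|x|^2$. Hence Assumption 1 holds with $W=|e|$, $H=|f|$ and $V$ a large multiple of $|x|^2$.

**Proposition 3.** *For (7), ISS mechanisms have the following guaranteed average intervals.*

| Class of mechanisms | Guaranteed average interval $\underline h$ |
|---|---|
| Time-triggered (intervals independent of the state) | at most $\ln4$ |
| FIR, IIR and reference mechanisms of [1, Section IV], with any admissible $V$ and parameters | at most $\ln4$ |
| Static, with the full state | less than $2$ |
| $V$-based, with any positive definite quadratic $V$ | can exceed any given number |

*Proof.* See Appendix A-6. ∎

In Theorem 1, static full-state mechanisms beat all $V$-based ones by an arbitrary factor. Here the order is reversed. Neither memory nor knowledge of the full state can therefore replace the other.

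## VI. Conclusion

We have studied how far dynamic STC can be improved while it sees only a Lyapunov function. Under the hybrid Lyapunov assumption alone, the bound $T_{\rm H}$ is the best possible guarantee against all bounded disturbances. In dimension at least two, this remains true for all continuous triggering rules, even where a discontinuous rule does arbitrarily better. For linear systems, and for analytic systems under small disturbances, past values of a quadratic or analytic $V$, respectively, suffice to meet every feasible specification $\mathcal T$.

Several questions remain open. We do not know whether $O(n)$ probing intervals always suffice in Proposition 1, or how much ISS gain is lost in the linear case by seeing only $V$. Theorem 1 also does not address randomized mechanisms.

## Appendix

### A. Proofs of main results

#### 1) Proof of Theorem 1

We use two classical results.

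- *Borsuk–Ulam theorem* [16]: every continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of antipodal points.
- *Whitney's approximation theorem* [17]: if $c$ is smooth on $\mathbb R^m$ and $\xi(\cdot)$ is positive and continuous, there is an analytic $\tilde c$ with $|\tilde c-c|<\xi(\cdot)$ everywhere.

**Step 1: Scalar profiles.** Choose $\kappa\in(0,1/8)$ so small that

$$\gamma^2:=\frac{1+4\kappa}{(1-4\kappa)(1-\kappa)^4}<\rho^{-2},$$

and put $\theta=1-4\kappa$ and $a=\sqrt\kappa/4$. Choose smooth functions $\omega,q,\mu$ on $\mathbb R$ as follows.

- $\omega>0$ on $(-3,3)$, $\omega=0$ elsewhere, and $(1-u^2)_+\le\omega(u)^2\le(1-u^2)_++\kappa$.
- $|q|\le1$, with $2u^2-1\le q(u)\le2u^2-1+\kappa$ for $|u|\le1$, $q=1$ for $1\le|u|\le3$, and $q=-1$ for $|u|\ge4$.
- $0\le\mu\le1$, with $\mu=0$ on $(-\infty,1/2]$ and $\mu=1$ on $[1,\infty)$.

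The solution of $\dot p=\omega(p)$, $p(0)=0$, is a diffeomorphism from $[0,\infty)$ onto $[0,3)$. Its initial part imitates the quarter sine wave that is extremal in Wirtinger's inequality; see [18] for the use of that inequality in sampled-data control. The function $g(t)=\int_0^tq(p(s))\,ds$ satisfies

$$0\le t-g(t)\le\int_0^1\frac{1-q(u)}{\omega(u)}\,du\le\int_0^12\sqrt{1-u^2}\,du=\frac\pi2.\tag{8}$$

Increase $T$ if necessary so that $p(T)>2$. For an integer $K$ chosen later and $l=1,\dots,K$, let $T_l=4^lT$. The windows $J_l=(T_l/2,2T_l)$ are disjoint. Choose smooth $D_l\ge0$ with compact support in $J_l$, $D_l(T_l)=5T_l/4$ and $|\dot D_l|\le3$. Define $d_l$ by $d_l(p(t))=\dot D_l(t)$ on $[0,3)$, and $d_l=0$ elsewhere. The $d_l$ are smooth and have disjoint supports in $(2,3)$.

For all $u$,

$$q(u)+\sum_l|d_l(u)|+\theta\,\omega(u)^2\le(1+4\kappa)u^2-2\kappa.\tag{9}$$

Indeed, for $|u|\le1$ the left side is at most $2u^2-1+\theta(1-u^2)+2\kappa$, which equals the right side. It is at most $1+\kappa$ for $1\le|u|\le2$, and at most $4+\kappa$ for $|u|\ge2$.

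**Step 2: The system.** Write $x=(z,y)\in\mathbb C\times\mathbb R^{n-2}$, and likewise for $\hat x$. Let $s_1,\dots,s_K:\mathbb R^n\to[0,1]$ and $\nu:\mathbb R^n\to[1-\kappa,1]$ be smooth on $\{z\ne0\}$, with $\max_ls_l\equiv1$. Steps 2–4 hold for any such choice.

Let $r_0=e^{-2T_K}$. For $z\hat z\ne0$, with the argument taken in $(-\pi,\pi]$, put

$$u=\frac{\arg(z/\hat z)}{a\,\nu(\hat x)},\qquad \chi=\mu(|\hat z|)\,\mu\Big(\frac{|z|}{r_0|\hat z|}\Big),\qquad m=\mu(|\hat z|/2).$$

Define $c(x,\hat x)=a^2c_R+\mathrm i\,a\,c_I$ by

$$c_R=m\chi\Big(q(u)-\sum_ls_l(\hat x)d_l(u)\Big)-(1-m\chi),\qquad c_I=\nu(\hat x)\,\chi\,\omega(u).$$

For $z\hat z=0$, put $c=-a^2$. Then $c=-a^2$ near $\{z\hat z=0\}$ and wherever $|u|\ge4$, which includes a neighborhood of the branch cut. Hence $c$ is smooth. Moreover, $|c_R|\le4$ and $|c|\le1$.

Let $f_c(x,\hat x)=(cz,-a^2y)$. The quantity $|z||\nabla_zc|$ is bounded uniformly in $\hat x$, because $|z||\nabla_zu|$, $r\mu'(r)$ and the derivatives of $q,d_l,\omega$ are bounded. Thus $f_c(\cdot,\hat x)$ has a global Lipschitz constant $k_0$ independent of $\hat x$.

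For $\xi\in(0,1]$, chosen small below, Whitney's theorem gives $\tilde c$ with analytic real and imaginary parts and $|\tilde c-c|\le\xi/(1+|x|)$. We define $f_0=(\tilde cz,-a^2y)$. Then

$$|f_0-f_c|\le\xi\min\{|z|,1\}.\tag{10}$$

Consider the solution of $\dot x=f_c(x,\hat x)$ with $x(0)=\hat x$. If $|\hat z|\ge1$, then $\chi=1$ as long as $|z|\ge r_0|\hat z|$, and hence $\dot u=\omega(u)$. This gives

$$z(t)=\hat z\,\exp\Big(a^2m\Big[g(t)-\sum_ls_l(\hat x)D_l(t)\Big]-a^2(1-m)t+\mathrm i\,a\,\nu(\hat x)p(t)\Big).\tag{11}$$

Since $|c|\le1$, this formula is valid for $t\le2T_K$. If $|\hat z|\ge2$, then $m=1$ and $|z|$ increases after time $2T_K$, so (11) is valid for all $t\ge0$. If $|\hat z|\le1$, then $\operatorname{Re}c=-a^2$ and $|z(t)|=e^{-a^2t}|\hat z|$. In all cases, (8) and the choice of $D_l(T_l)$ give

$$s_l(\hat x)=1\ \Longrightarrow\ |z(T_l)|\le e^{-a^2T_l/4}|\hat z|\le e^{-a^2T}|\hat z|.\tag{12}$$

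**Step 3: Property (a).** Take $V=|x|^2/(2\theta)$, $W=|e|$ and $H=|f|$. The first inequality of Assumption 1 then holds for every $L>0$.

Suppose $z\hat z\neq0$ and $|u|\le4$. We have $c_R\le q+\sum_l|d_l|$, $0\le c_I\le\omega$ and $16a^2=\kappa$. So (9) yields

$$\frac{\operatorname{Re}c}\theta+|c|^2=\frac{a^2}\theta\big(c_R+\theta c_I^2\big)+a^4c_R^2\le\frac{1+4\kappa}\theta a^2u^2-\kappa a^2.$$

The angle $\varphi=\arg(z/\hat z)$ satisfies $|\varphi|\le4a=\sqrt\kappa$, and therefore

$$|e|\ge|z||\sin\varphi|\ge(1-\kappa)|z||\varphi|\ge(1-\kappa)^2a|u||z|.$$

At all other points $c=-a^2$, and $-a^2/\theta+a^4\le-\kappa a^2$. The same inequality handles the component $y$. Hence, everywhere,

$$\langle\nabla V,f_c\rangle+|f_c|^2\le\gamma^2|e|^2-\kappa a^2|x|^2.$$

By (10), $f=f_c+v$ with $|v|\le\xi|x|+|w|$. Replacing $f_c$ by $f$ adds at most $4|x||v|+|v|^2$ to the left side. For small $\xi$, this is at most $\frac12\kappa a^2|x|^2+k_1|w|^2$ with a constant $k_1$.

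Assumption 1 thus holds with $\alpha_w(r)=k_1r^2$, for all $L>0$ and $0<\epsilon\le\theta\kappa a^2$. By (2), $T_{\rm H}\to\pi/(2\gamma)>\rho\pi/2$ as $L,\epsilon\to0$. This proves (a).

**Step 4: Property (b).** Let $\Gamma(x)=T_l$ for the least $l$ with $s_l(x)=1$. Since $|\tilde c|\le2$, we have $|z(t)|\le k_2(|z_j|+\|w\|_\infty)$ on each sampling interval. Compare $z$ with the nominal solution for $f_c$. Gronwall's inequality, (10) and (12) give

$$|z_{j+1}|\le\big(e^{-a^2T}+k_3\xi\big)|z_j|+k_3\|w\|_\infty,$$

where $k_2,k_3$ do not depend on $\xi$. For small $\xi$, the factor in parentheses is less than one. The component $y$ obeys a stable linear equation driven by $w$. Hence this mechanism, which uses at most $K$ different intervals, is ISS.

**Step 5: Property (c).** We now take $\nu\equiv1$ and $K=3^n$, identify $l$ with $(l_1,\dots,l_n)\in\{0,1,2\}^n$, and set

$$s_l(x)=\prod_{i=1}^n\mu\Big(2\cos\big(x^{(i)}-2\pi l_i/3\big)\Big),$$

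where $x^{(i)}$ are the real coordinates of $x$. Every real number is within $\pi/3$ of a multiple of $2\pi/3$, so $\max_ls_l\equiv1$. Since $\cos(t+\pi)=-\cos t$,

$$s_l(x)s_l(x')=0\ \text{ for all }l\qquad\text{if }x\text{ and }x'\text{ differ by }\pi\text{ in some coordinate.}\tag{13}$$

Fix a compressed mechanism and $x_0$. We construct $w$ one interval at a time. Given $x_j$ and $\eta_j$, both $\tau_j$ and $\eta_{j+1}$ are determined. Let $x^\circ=(z^\circ,y^\circ)$ solve $\dot x^\circ=f_c(x^\circ,x_j)$ with $x^\circ(0)=x_j$.

Move the $z$-component of $x^\circ(\tau_j)$ radially outward by $5$, in any direction if it is zero. Consider the axis-parallel cube of side $\pi$ centered at the resulting point. Since $\pi/\sqrt2<3$, each point $x'=(z',y')$ of this cube satisfies

$$|z'|\ge|z^\circ(\tau_j)|+2,\qquad|x'-x^\circ(\tau_j)|\le R:=5+\pi\sqrt n/2.\tag{14}$$

Radial projection identifies the boundary of the cube with a sphere. By the Borsuk–Ulam theorem, two opposite boundary points have the same image under $Y_{\eta_{j+1}}$. The mechanism would thus choose the same interval $\tau_{j+1}$ at both.

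These two points differ by $\pi$ in some coordinate, and $\tau_{j+1}$ lies in at most one window. By (13), one of them, which we select as $x_{j+1}$, satisfies

$$\sum_ls_l(x_{j+1})D_l(\tau_{j+1})=0.\tag{15}$$

To reach this point, define on $[t_j,t_{j+1})$

$$x(t_j+t)=x^\circ(t)+\frac t{\tau_j}\big(x_{j+1}-x^\circ(\tau_j)\big),\qquad w=\dot x-f_0(x,x_j).$$

By (10) and (14), $|w|\le R/t_{\min}+k_0R+1$. As $t_j\ge jt_{\min}$, this defines a disturbance on $[0,\infty)$ with the required bound, together with its unique closed-loop solution.

For $j\ge1$ we have $|z_j|\ge2$. Hence (14), (11), (15) and (8) give

$$|z_{j+1}|\ge|z^\circ(\tau_j)|=e^{a^2g(\tau_j)}|z_j|\ge e^{a^2(\tau_j-\pi/2)}|z_j|,$$

which implies (5). For an ISS mechanism this solution is bounded, so $\limsup_jt_j/j\le\pi/2$. ∎

#### 2) Proof of Proposition 1

Let $d=2n$. Let $F_\sigma$ act componentwise on pairs $\zeta=(x,x')\in\mathbb R^d$, and put $\Delta(\zeta)=V(x)-V(x')$. Call $\zeta$ *separable* if $\Delta(F_\sigma\zeta)\ne0$ for some word $\sigma$. Note that if $F_\sigma\zeta$ is separable, then so is $\zeta$.

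**Step 1: Words of length $d$ suffice.** This is a rank argument of the kind used for discrete-time accessibility [19]. Fix $\zeta$. The map $\Phi_k(\sigma)=F_\sigma\zeta$ is analytic on a connected neighborhood of $[0,\infty)^k$. Let $r_k$ be its maximal rank, which is attained on a dense set.

An interval of length zero acts as the identity, so $\Phi_{k+1}(\sigma,0)=\Phi_k(\sigma)$. Hence $0=r_0\le r_1\le\dots\le d$, and $r_k=r_{k+1}$ for some $k\le d$.

Choose $\sigma^\circ\in(0,\infty)^k$ where $\Phi_k$ has rank $r_k$. Then $\Phi_{k+1}$ has constant rank $r_k$ near $(\sigma^\circ,0)$. By the rank theorem, it maps a neighborhood of this point into a manifold of dimension $r_k$, and $\Phi_k$ maps a neighborhood of $\sigma^\circ$ onto an open subset of that manifold. So $\Phi_{k+1}$ maps some open set into the image of $\Phi_k$.

By the identity theorem, any analytic function $\Psi$ with $\Psi\circ\Phi_k\equiv0$ therefore satisfies $\Psi\circ\Phi_{k+1}\equiv0$. This means that $(\Psi\circ F_\tau)\circ\Phi_k\equiv0$ for every $\tau\ge0$. Iterating, and using $\Phi_k(0)=\zeta$, we obtain $\Psi(F_\sigma\zeta)=0$ for every word $\sigma$.

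Consequently, if $\zeta$ is separable, then $\Delta\circ\Phi_k\not\equiv0$. Padding with zeros gives $\Delta\circ\Phi_d\not\equiv0$.

**Step 2: Dimension count.** We adapt the argument of [14] from independent experiments to consecutive ones. Nonseparable pairs remain nonseparable, so it suffices to treat $N=d(d+1)$.

Split $\sigma_p$ into blocks $\sigma^1,\dots,\sigma^{d+1}\in I^d$, and let $g_i(\zeta,\sigma_p)=\Delta(F_{\sigma^1\cdots\sigma^i}\zeta)$. Suppose that (6) fails at $(\zeta,\sigma_p)$. Then all $g_i$ vanish there, and the pair at the start of every block is separable.

By Step 1, $g_i$ is not identically zero as a function of $\sigma^i$ alone. Consider a partial derivative with respect to $\sigma^i$, of least order, that does not vanish at our point. Its order is at least one. It is thus the derivative, with respect to one entry of $\sigma^i$, of a function $\tilde g_i$ that vanishes at the point and is $g_i$ or one of its partial derivatives.

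Since $\tilde g_i$ does not depend on later blocks, the Jacobian of $(\tilde g_1,\dots,\tilde g_{d+1})$ with respect to the selected entries is triangular and invertible at the point. The set where these functions vanish and this Jacobian is invertible is a submanifold of $\mathbb R^d\times I^N$ of dimension $d+N-(d+1)=N-1$.

There are only countably many choices of derivatives. The projections of the corresponding manifolds to $I^N$ have measure zero, and they contain every $\sigma_p$ for which (6) fails. ∎

#### 3) Proof of Theorem 2

If such a mechanism exists, its nominal solutions show that $\mathcal T$ is feasible. Conversely, let $\mathcal T$ be feasible, and write $r=\|w\|_\infty$.

**Step 1: The table.** For $m\in\mathbb Z$, let $X_m=\{x:2^m\le V(x)\le2^{m+1}\}$. Call a prefix $\sigma$ of a sequence in $\mathcal T$ *good* for $x\in X_m$ if

$$V(F_{\sigma_p\sigma}x)<2^{m-1},\qquad V(F_{\sigma_p\sigma'}x)<\alpha_1(2^m)\ \text{ for all prefixes }\sigma'\text{ of }\sigma.\tag{16}$$

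By (4), $V(F_{\sigma_p}x)\le G^N2^{m+1}$. Feasibility, applied to $F_{\sigma_p}x$, therefore gives a good word $\sigma_x$ for every $x\in X_m$.

The points of $X_m$ for which $\sigma_x$ is not good form a compact set. By (6), its image under $P$ does not contain $P(x)$. So there is $\varrho_x>0$ such that $\sigma_x$ is good on the compact set

$$X_{m,x}=\{x'\in X_m:|P(x')-P(x)|\le3\varrho_x\}.$$

Choose finitely many points $x^l\in X_m$ such that the open balls with centers $P(x^l)$ and radii $\varrho_{x^l}$ cover $P(X_m)$. For $v=(v_0,\dots,v_N)$ with $2^m\le v_0<2^{m+1}$, define $\sigma(v)=\sigma_{x^l}$ for the least $l$ with $|v-P(x^l)|<2\varrho_{x^l}$. If there is no such $l$, or if $v_0=0$, let $\sigma(v)$ be empty.

Consider a cycle that starts at $x$ with $2^m\le v_0<2^{m+1}$. For each fixed word, solutions converge to the nominal ones as $r\to0$, uniformly over $X_m$. For small $r$ we thus have $|v-P(x)|<\min_l\varrho_{x^l}$. Then some $l$ is selected, and $x\in X_{m,x^l}$. On these finitely many compact sets, the strict inequalities (16) persist for small $r$.

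Hence there is $\delta_m>0$ with the following property. If $r\le\delta_m$, then line 3 runs to completion and ends with $V<v_0/2$, and line 4 applies no interval.

**Step 2: Bounds for one cycle.** For any disturbance, (4) gives $V\le G^N(v_0+N\alpha_w(r))$ during line 2, and $V\le G(\alpha_1(v_0)+\alpha_w(r))$ during line 3. By (3), during line 4 the value of $V$ does not exceed the larger of its starting value and $\alpha_w(r)/\epsilon$. So there is $\alpha_2\in\mathcal K_\infty$, with $\alpha_2(v)\ge v$, such that

$$V\le\alpha_2(v_0)+\alpha_2(r)\qquad\text{throughout the cycle.}\tag{17}$$

The function $r\mapsto\sup\{2^{m+1}:m\le0,\ \delta_m<r\}$, with $\sup\emptyset=0$, is bounded and nondecreasing, and it tends to zero as $r\to0$. Choose $\psi_0\in\mathcal K_\infty$ that majorizes both this function and $4\alpha_w/\epsilon$.

We claim that every cycle with $v_0>\psi_0(r)$ terminates with $V\le v_0/2$. If $v_0\le1$, then $r\le\delta_m$ for the relevant $m$, and Step 1 applies. If $v_0>1$, then $\alpha_w(r)/\epsilon\le v_0/4$, so line 4 terminates by (3).

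The duration of such a cycle is bounded, uniformly in $w$, when $v_0$ ranges over a compact subset of $(0,\infty)$. Indeed, only finitely many table words occur, and line 4 starts at a value of at most $\alpha_2(v_0)+\alpha_2(\psi_0^{-1}(v_0))$.

**Step 3: ISS.** Put

$$\psi_1(r)=\alpha_2(\psi_0(r))+\alpha_2(r),\qquad\psi_2(r)=\alpha_2(\psi_1(r))+\alpha_2(r).$$

Let $u_i$ be the value of $V$ at the start of cycle $i$. A cycle with $u_i\le\psi_0(r)$ may last forever, in which case (17) still applies. Whenever cycle $i+1$ exists, Step 2 gives

$$u_{i+1}\le\max\{u_i/2,\ \psi_1(r)\}.\tag{18}$$

By (17), $V(x(t))\le\alpha_2(V(x_0))+\psi_2(r)$ for all $t$.

Now let $V(x_0)\le R$ and $0<R'<R$. By (18), the cycles with $u_i>\max\{R',\psi_1(r)\}$ come first, satisfy $u_i\le R$, and number at most $1+\log_2(R/R')$. By Step 2, their total duration is bounded in terms of $R$ and $R'$ alone. Afterwards $V\le\alpha_2(R')+\psi_2(r)$.

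Let $\tilde\beta(R,t)$ be the supremum of $\big(V(x(t'))-\psi_2(\|w\|_\infty)\big)_+$ over $V(x_0)\le R$, $t'\ge t$ and all $w$. It is nondecreasing in $R$, nonincreasing in $t$, at most $\alpha_2(R)$, and tends to zero as $t\to\infty$. It is therefore majorized by the $\mathcal{KL}$ function

$$Re^{-t}+\int_1^2\!\int_{t-1}^t\tilde\beta(sR,t'_+)\,dt'\,ds.$$

The $\mathcal K_\infty$ bounds on $V$ now give ISS.

**Step 4: The specification.** Suppose that line 4 never applies an interval. Then all intervals lie in $[\underline\tau,\bar\tau]$. Consider the sum of $h-\tau_j$ over any run of consecutive intervals. A piece of a table word contributes at most $b$, a complete probing word at most $-b$, and a partial probing word at most $0$. Any two table words are separated by a complete probing word. The sum is thus at most $b$, and the sequence belongs to $\mathcal T$.

Finally, if $V(x_0)\le R$ and $r\le1$, then (18) gives $u_i\le\bar R:=\max\{1,R,\psi_1(1)\}$. Let $\bar w$ be the minimum of $1$ and the finitely many $\delta_m$ with $1\le2^m\le\bar R$. For $r\le\bar w$, Step 1 shows that line 4 never applies an interval. ∎

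#### 4) Proof of Theorem 3

Again, only the construction of the mechanism needs proof. By linearity, (4) holds with $\alpha_w(r)=r^2$, and Proposition 1 applies. Construct the table for $X_0$ as in Step 1 above, which does not use (3).

Omit line 4 of Algorithm 1, and run lines 2 and 3 with all values of $V$ divided by $v_0$. If $v_0=0$, apply only $\sigma_p$. By Step 4 above, the interval sequence belongs to $\mathcal T$ for all $x_0$ and $w$.

For $v_0>0$, the cycle from $x$ with disturbance $w$ is $\sqrt{v_0}$ times the cycle from $x/\sqrt{v_0}\in X_0$ with disturbance $w/\sqrt{v_0}$. It therefore ends with $V\le v_0/2$ if $r\le\delta_0\sqrt{v_0}$.

The table is finite, so the number of intervals per cycle is bounded. Hence $V\le k_1(v_0+r^2)$ throughout every cycle, for a constant $k_1$. Combining the two cases gives

$$u_{i+1}\le u_i/2+k_1(1+\delta_0^{-2})\,r^2.$$

Since the cycles have bounded duration and $V$ is quadratic, the exponential estimate follows. ∎

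#### 5) Proof of Proposition 2

Use Steps 1–4 of Appendix A-1 with $n=2$, $K=2$ and $f_0=f_c$. With $\vartheta=\arg\hat z$, the convention $\arg0=0$, and an integer $k\ge2\pi/(a\kappa)$, take

$$s_1=\mu(1+\cos k\vartheta),\qquad s_2=\mu(1-\cos k\vartheta),\qquad\nu=1-\kappa\sin^2(3k\vartheta).$$

The system is smooth and satisfies (a) and (b). By (11), for $|\hat z|\ge2$ an interval $\tau$ maps the angle to $\Theta_\tau(\vartheta)=\vartheta+a\nu(\vartheta)p(\tau)$. On the closed set

$$Z_\tau=\Big\{\vartheta:\sum_ls_l(\vartheta)D_l(\tau)=0\Big\},$$

it multiplies $|z|$ by exactly $e^{a^2g(\tau)}$.

We claim that $\Theta_\tau(Z_\tau)$ is the whole circle. If $\tau$ lies in no window, then $Z_\tau$ is the circle and $\Theta_\tau$ has degree one.

If $\tau\in J_l$, then $p(\tau)>2$. The function $s_l$ vanishes on an arc of length $2\pi/(3k)$, on which $\nu$ takes both values $1$ and $1-\kappa$. The lifted image of this arc has length at least $2a\kappa-2\pi/(3k)\ge2\pi/k$. The claim follows because the construction is symmetric under rotation by $2\pi/k$.

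Given any sequence $(\tau_j)$, we can thus choose preimages backwards over any finite horizon. By compactness, there is $\vartheta_0$ whose iterates $\vartheta_{j+1}=\Theta_{\tau_j}(\vartheta_j)$ satisfy $\vartheta_j\in Z_{\tau_j}$ for all $j$.

Now consider a mechanism as in the statement. Define $R_0=2e^{a^2b}$ and $R_{j+1}=e^{a^2g(\tau_j)}R_j$, where $\tau_j$ is the interval that the mechanism selects after seeing states of norms $R_0,\dots,R_j$. This is well defined because the mechanism is $V$-based. Start the nominal system at $R_0e^{\mathrm i\vartheta_0}$, with $\vartheta_0$ chosen for this sequence.

Suppose that the samples up to index $j$ have the norms and angles just defined. The first $j+1$ intervals are then $\tau_0,\dots,\tau_j$, and the hypothesis and (8) give

$$R_j\ge R_0e^{a^2(t_j-j\pi/2)}\ge2e^{a^2(h-\pi/2)j}\ge2.$$

So (11) applies, and the next sample is $R_{j+1}e^{\mathrm i\vartheta_{j+1}}$. By induction, $|x_j|=R_j\to\infty$. ∎

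#### 6) Proof of Proposition 3

The nominal samples of (7) satisfy $x_{j+1}=M(\tau_j)x_j$, where

$$M(\tau)=\begin{bmatrix}2-e^\tau&e^\tau-1\\e^{-\tau}-1&e^{-\tau}\end{bmatrix},\qquad\det M(\tau)=e^\tau-3+3e^{-\tau}\ge\frac{e^\tau}4.$$

Moreover, the constant disturbance $w=-A_cx_0$ keeps the state at $x_0$ under any sampling sequence.

*Time-triggered schedules.* We use the classical determinant obstruction, cf. [20]. The matrix $M(\tau_{j-1})\cdots M(\tau_0)$ has determinant at least $e^{t_j}4^{-j}$, and ISS requires it to be bounded. Hence $\underline h\le\ln4$.

*Mechanisms of [1].* Keep the state at some $x_0\ne0$, and let $v=V(x_0)$. In the notation of [1, Section IV], put $\lambda=e^{-\epsilon_{\rm ref}t_{\min}}<1$.

- For the FIR mechanism, all entries of $\eta$ are eventually at most $\lambda v$.
- For the IIR mechanism, $\limsup_j\eta_j\le\lambda r_2v/(1-\lambda r_1)<v$, since $r_1+r_2\le1$.
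- For the reference mechanism, $\eta_j\to0$.

In each case $C<V$ from some index on, so only the fall-back interval is used thereafter. Periodic sampling with this interval is ISS by (3), so its length is at most $\ln4$.

*Static mechanisms.* Let $\tau\ge2$, so that $e^\tau-1>6$, and let $|x^{(2)}|\le|x^{(1)}|/3$. The first component of $M(\tau)x$ then has modulus at least $\big(\frac23(e^\tau-1)-1\big)|x^{(1)}|\ge3|x^{(1)}|$. The second has modulus at most $|x^{(1)}|$.

Nonzero nominal solutions that start in this cone thus stay in it and diverge if all intervals are at least $2$. A static ISS mechanism must therefore have $\Gamma(x_0)<2$ for some $x_0$. Keeping the state there gives $\underline h<2$.

*$V$-based mechanisms.* Since $M(\tau)=I_2+\tau A_c+O(\tau^2)$, we have $M(s/k)^k\to e^{sA_c}$ as $k\to\infty$, uniformly for $s\in[1,8]$. The limit is $e^{-s}$ times a rotation by the angle $-s$, which makes more than a full turn on this range.

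Fix $k$ so large that $M(s/k)^k$ has norm at most $1/2$ on $[1,8]$, and that $s\mapsto[1,\,-1]\,M(s/k)^kx$ changes sign there for every unit vector $x$. Then $k$ equal intervals in $[1/k,8/k]$ bring any state to the diagonal $x^{(1)}=x^{(2)}$ and at least halve its norm.

Since $M(\tau)[1,\,1]^\top=[1,\,2e^{-\tau}-1]^\top$, a further interval of any length does not increase the norm. For $h\ge8$, choose this length to be $(k+1)h$, and repeat the procedure. The intermediate samples are bounded by a fixed multiple of $|x_0|$ and tend to zero.

The specification with average $h$ and $\underline\tau=1/k$, $\bar\tau=(k+1)h$, $b=kh$ is therefore feasible. Theorem 3 gives a $V$-based ISS mechanism with $\underline h\ge h$. ∎
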